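\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title[Projected Gradient Ascent and a Single Projection]
{When Projected Gradient Ascent Agrees with a Single Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear function can be maximized over a closed convex set with one very long
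step of projected gradient ascent or with many short ones. We ask on which sets
the two methods agree. For compact sets in a Hilbert space, we show that the
iterates depend only on the sum of the step sizes exactly when the set is an
orthogonal sum of simplices, possibly of infinite dimension, whose squared edge
lengths are effective resistances. For polytopes, we show that the method always
converges to the maximizer closest to its starting point exactly when the
polytope is a zonotope inscribed in a sphere. If the starting point must be
feasible, then in dimension at least three, and in the absence of right dihedral
angles, the only further examples are the acute simplices.
\end{abstract}
\maketitle

\section{Introduction}

Let $S$ be a nonempty closed convex subset of a real Hilbert space $\cH$. We
study the role of the step sizes when the linear problem
\begin{equation}\label{eq:problem}
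  \max_{x\in S}\;\ip{c}{x}
\end{equation}
is solved by projected gradient ascent (PGA),
\[x_{k+1}=P_S(x_k+\eta_k c).\]
Here $P_S$ is the orthogonal projection onto $S$. We write $\cM(c)$ for the set
of solutions of \eqref{eq:problem}.

Felzenszwalb and Lee~\cite{FL} analyze two ways of using this iteration when
$\cM(c)$ is nonempty. A single step $P_S(x_0+\eta c)$ converges strongly, as
$\eta\to\infty$, to the solution \emph{closest} to $x_0$
\cite[Theorem~2.7]{FL}. Infinitely many finite steps with $\sum_k\eta_k=\infty$
converge weakly to \emph{some} solution \cite[Theorem~3.7]{FL}. They point out
the contrast in \cite[Remark~3.8]{FL}. Here we ask: \emph{on which sets do the
two methods give the same answer?} One can require agreement of all the iterates
or only of the limits, and the two requirements lead to different geometry.

We call $S$ additive if, from a feasible starting point, any number of steps has
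the same effect as one step of the same total size. We give a criterion for
additivity of an arbitrary closed convex set (Lemma~\ref{lem:criterion}) and use
it to determine all compact additive sets (Theorem~\ref{thm:compact}). They are
the orthogonal sums of \emph{resistance simplices}, which are closed convex hulls
of sets whose squared distances are effective resistances of electrical networks.
Every compact resistance metric occurs. For instance, there is an additive set
whose extreme points form a Sierpi\'nski gasket.

Agreement of the limits is only an issue when \eqref{eq:problem} has several
solutions, and we study it for polytopes. We show that PGA converges to the
closest solution, for all objectives, step sizes and starting points in $\rr^n$,
if and only if $S$ is a \emph{zonotope inscribed in a sphere}
(Theorem~\ref{thm:zonotope}). The standard permutahedron is an example. If only
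feasible starting points are allowed, additive sets have this property as well.
Among polytopes of dimension at least three without right dihedral angles, there
is nothing else (Theorem~\ref{thm:feasible}). Inscribed zonotopes are also
exactly the polytopes on which the closest-point rule for the conditional
gradient method in \cite{FL} breaks ties lexicographically
(Section~\ref{sec:CG}).

Solving \eqref{eq:problem} with one projection goes back to work on linear
programming such as \cite{mangasarian}, and error bounds for general convex sets
appear in \cite{FL,woodstock}. The curve $\eta\mapsto P_S(x_0+\eta c)$ in a
polytope is studied in \cite{MGP}.

The closest earlier work on additivity comes from the theory of hysteresis.
Krej\v{c}\'i and Recupero \cite{KR1,KR2} compare two extensions of the play
operator to discontinuous inputs. One resolves a jump by a single projection and
the other traverses it continuously. They prove that in finite dimensions the
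extensions agree exactly on polyhedra without obtuse dihedral angles. The
finite-dimensional case of Theorem~\ref{thm:compact} is thus essentially theirs,
combined with a theorem of Coxeter~\cite{coxeter}. Our contribution is the
classification in infinite dimensions, where a compact convex set need not have
any facets or dihedral angles. A related semigroup property of one
infinite-dimensional set, the cone of nondecreasing functions in $L^2$, is known
from the study of sticky particles~\cite{NS}. Our proof passes through the
isotone projection cones of Isac and N\'emeth~\cite{IN}. The correspondence
between simplices and finite networks is due to Fiedler~\cite{fiedler}.

Inscribed zonotopes were studied by Manecke and Sanyal~\cite{MS} in connection
with reflection groups. We are not aware of earlier work that characterizes them
through nearest-point maps, or that asks on which polytopes PGA selects the
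closest solution.

\section{Single Projection versus Many Steps}
\label{sec:additive}

All step sizes are positive. We write $\cM_S(c)$ for $\cM(c)$ when the set needs
to be specified. The normal cone at $y\in S$ is the closed convex cone
\[N_S(y)=\{\nu\in\cH: y\in\cM_S(\nu)\}.\]
Recall that a point $y\in S$ equals $P_S(u)$ if and only if $u-y\in N_S(y)$.
Applying this to $u+\lambda\nu$, and letting $\lambda\to\infty$ for the converse,
gives the following.

\begin{obs}\label{obs:normal}
We have $\nu\in N_S(P_S(u))$ if and only if $P_S(u+\lambda\nu)=P_S(u)$ for all
$\lambda>0$.
\end{obs}

A \emph{face} of $S$ is a nonempty convex subset $F$ that contains every segment
of $S$ whose relative interior meets $F$. The faces of a polytope are the sets
$\cM(c)$. We write $\aff F$ for the affine hull of $F$ and $\lin F$ for the span
of $F-F$.

A \emph{ridge} of a polytope $S$ is a face of codimension two. Let
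$a,b\in\lin S$ be the outer unit normals of the two facets that contain it. The
\emph{dihedral angle} at the ridge is acute, right or obtuse according as
$\ip ab$ is negative, zero or positive. A polytope is \emph{non-obtuse} if it has
no obtuse dihedral angle. This includes points and segments.

\begin{defin}(Orthogonal Sum)
Let $S_j$ be closed convex sets that contain the origin and lie in mutually
orthogonal subspaces. Their \emph{orthogonal sum} is the closure of the set of
finite sums $\sum_j x_j$ with $x_j\in S_j$.
\end{defin}

\begin{defin}(Additive Set)
A nonempty closed convex set $S$ is \emph{additive} if
\[P_S\big(P_S(x+sc)+tc\big)=P_S\big(x+(s+t)c\big)
\quad\text{for all }x\in S,\ c\in\cH\text{ and }s,t>0.\]
\end{defin}

Equivalently, every run of PGA with $x_0\in S$ satisfies
$x_k=P_S(x_0+(\eta_0+\dots+\eta_{k-1})c)$. If $\sum_k\eta_k=\infty$ and $\cM(c)$
is nonempty, such a run converges strongly to $P_{\cM(c)}(x_0)$ by
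\cite[Theorem~2.7]{FL}. The next example shows that on a general set, splitting a
step can change the solution that is found.

\begin{example}\label{ex:l1}
Let $S$ be the $\ell_1$-ball of radius $16$ in $\rr^3$, $c=(2,2,1)$ and
$x_0=(0,-8,8)$. One step of size $20$ leads to $(12,4,0)$, the solution closest
to $x_0$. A step of size $4$ leads to $(6,0,10)$. A further step of size $16$
leads to the solution $(11,5,0)$, where PGA remains.
\end{example}

\subsection{Closed Convex Sets}

Our main tool describes additivity in terms of segments of $S$. Condition (c)
says that if we prolong a segment beyond its endpoint $y$, project, and prolong
back through $y$ in the inverse ratio, then we land in $S$.

\begin{lem}\label{lem:criterion}
For $x,y\in S$ and $t>0$, let $z=P_S(y+t(y-x))$. The following are equivalent.
\begin{enumerate}[(a)]
\item $S$ is additive.
\item $N_S(y)\subseteq N_S(z)$ for all $x,y,t$.
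\item $y+(y-z)/t\in S$ for all $x,y,t$.
\end{enumerate}
\end{lem}
\begin{proof}
We omit the subscript $S$.

(a)$\Rightarrow$(b). Let $w=y+t(y-x)$, $\nu\in N(y)$ and $c=y-x+\nu$. Then
$P(x+c)=y$, so additivity with $s=1$ gives
\[P(w+t\nu)=P(w+(1+t)\nu).\]
The same holds for every positive multiple of $\nu$. Hence $P(w+\lambda\nu)$ does
not change when $\lambda>0$ is multiplied by $t/(1+t)$. By iteration and
continuity it equals $P(w)=z$. Observation~\ref{obs:normal} gives $\nu\in N(z)$.

(b)$\Rightarrow$(a). Let $y=P(x+sc)$, $\nu=x+sc-y\in N(y)$, $h=t/s$ and
$w=y+h(y-x)$. Then
\begin{equation}\label{eq:split}
y+tc=w+h\nu\quad\text{and}\quad x+(s+t)c=w+(1+h)\nu.
\end{equation}
By (b), $\nu\in N(P(w))$. So both points project to $P(w)$.

(c)$\Rightarrow$(b). The point $y$ is a convex combination, with positive
weights, of $z$ and $y+(y-z)/t$. A linear function maximized at $y$ is therefore
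maximized at $z$.

(b)$\Rightarrow$(c). Let $\gamma(\tau)=P(x+\tau(y-x))$, so that $\gamma(1)=y$ and
$\gamma(1+t)=z$. This is a Lipschitz curve in a Hilbert space, so it is
differentiable almost everywhere and is the integral of its derivative. Fix a
point of differentiability $\tau>0$ and let
\[p=\gamma(\tau),\qquad q=q(\tau)=\gamma(\tau)-\tau\gamma'(\tau).\]
We show that $q\in S$. Consider the closed convex set
\[F=\{u\in S: u-p\perp N(p)\}=\{u\in S: N(p)\subseteq N(u)\}.\]
By (b), $P(u+h(u-u'))\in F$ whenever $u\in F$, $u'\in S$ and $h\ge0$. Every point
of $\aff F$ can be written as $u+h(u-u')$ with $u,u'\in F$ and $h\geq 0$. So $P$
maps the closure of $\aff F$ into $F$.

For $h>0$ let $p_h=\gamma((1+h)\tau)$. The argument at \eqref{eq:split}, with
$s=\tau$, shows that $p_h=P(p+h(p-x))$. Therefore $p_h\in F$ and
\[p-\frac{p_h-p}{h}-x\in N(p_h).\]
As $h\to0$ we have $p_h\to p$ and $p-(p_h-p)/h\to q$. So $q$ lies in the closure
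of $\aff F$, and $q-x\in N(p)$. It follows that $P(q)\in F$ and that $q-P(q)$ is
orthogonal to $q-x$. Since $x\in S$,
\[0\ge\ip{q-P(q)}{x-P(q)}=\|q-P(q)\|^2.\]
Thus $q\in S$.

The derivative of $\gamma(\tau)/\tau$ is $-q(\tau)/\tau^2$. Since $S$ is closed
and convex,
\[y-\frac{z}{1+t}=\int_1^{1+t}q(\tau)\,\frac{d\tau}{\tau^2}\in\frac{t}{1+t}\,S.\]
Multiplying by $(1+t)/t$ gives (c).
\end{proof}

If $y$ is an extreme point, (c) forces $z=y$, so that $y-x\in N_S(y)$.

\begin{obs}\label{obs:angle}
If $v$ is an extreme point of an additive set $S$, then $\ip{x-v}{x'-v}\ge0$ for
all $x,x'\in S$.
\end{obs}

\begin{lem}\label{lem:closure}
Non-obtuse simplices are additive. Additivity is preserved by translations,
dilations, passing to a closed face, taking the closure of a union that is
directed by inclusion, and orthogonal sums.
\end{lem}
\begin{proof}
We use Lemma~\ref{lem:criterion}(c), with $w=y+t(y-x)$ and $z=P_S(w)$.

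Let $S$ be a non-obtuse simplex with barycentric coordinates $\lambda_i$. Their
gradients $g_i\in\lin S$ satisfy $\ip{g_i}{g_j}\le0$ for $i\ne j$. Since
$w\in\aff S$, we have $z=w+\sum_j\mu_jg_j$ with $\mu_j\ge0$ and
$\mu_j\lambda_j(z)=0$. If $\lambda_i(z)>0$, then $\mu_i=0$ and
\[\lambda_i(z)\le\lambda_i(w)\le(1+t)\lambda_i(y).\]
The inequality $\lambda_i(z)\le(1+t)\lambda_i(y)$ also holds if $\lambda_i(z)=0$.
So $y+(y-z)/t$ has nonnegative barycentric coordinates.

Translations and dilations clearly preserve (c). If $x,y$ lie in a closed face
$F$ of an additive set, then $z$ and $y+(y-z)/t$ lie in $F$, and $z=P_F(w)$. So
$F$ is additive.

Let $S$ be the closure of a directed union of additive sets $S_\alpha$. Then
\[\|P_{S_\alpha}(w)-P_S(w)\|^2\le
\mathrm{dist}(w,S_\alpha)^2-\mathrm{dist}(w,S)^2\to0.\]
Hence (c) holds for $x,y$ in the union, and by continuity for all $x,y\in S$.

Projection onto a finite orthogonal sum acts separately on each summand, so (c)
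is preserved. A general orthogonal sum is the closure of a directed union of
finite ones.
\end{proof}

The next statement is essentially known from \cite{KR1} and \cite{coxeter}. We
include the short derivation because \cite{KR1} uses a different formulation.

\begin{prop}\label{prop:finite}
For a compact convex set $S$ of finite dimension, the following are equivalent.
\begin{enumerate}[(a)]
\item $S$ is additive.
\item $S$ is a non-obtuse polytope.
\item $S$ is a translate of an orthogonal sum of non-obtuse simplices.
\end{enumerate}
\end{prop}
\begin{proof}
The implication (b)$\Rightarrow$(c) is Coxeter's theorem \cite{coxeter}, and
(c)$\Rightarrow$(a) follows from Lemma~\ref{lem:closure}.

Assume (a). By Observation~\ref{obs:angle}, no three extreme points form an
obtuse angle. A subset of $\rr^n$ with this property has at most $2^n$ elements
\cite{DG}, so $S$ is a polytope. Let $y$ be in the relative interior of a ridge
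$R$, let $a,b$ be the outer unit normals of the two facets through $R$, and let
$d=b-\ip ab a$. Then $y-\epsilon d\in S$ for small $\epsilon>0$. By
Lemma~\ref{lem:criterion}(b), $P_S(y+\epsilon d)\in R$. Since $d\perp\lin R$,
this projection is $y$. So $d$ is a nonnegative combination of $a$ and $b$, which
means $\ip ab\le0$.
\end{proof}

Given a closed convex cone $K$, we write $u\le u'$ for $u'-u\in K$.

\begin{prop}\label{prop:cone}
A closed convex cone $K$ is additive if and only if $u\le u'$ implies
$P_K(u)\le P_K(u')$.
\end{prop}
\begin{proof}
Suppose $K$ is additive. Let $u\in\cH$, $k\in K$, $y=P_K(u)$ and $z=P_K(y-k)$. We
apply Lemma~\ref{lem:criterion} with $x=y+k/t$. By (b), $u-y\in N_K(z)$, so
$P_K(u-k)=z$. By (c), $z\le(1+t)y$. Letting $t\to0$ gives $P_K(u-k)\le P_K(u)$.

Conversely, suppose $P_K$ preserves the order. For $x,y\in K$ we have
$y+t(y-x)\le(1+t)y$. Projecting gives $z\le(1+t)y$, which is
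Lemma~\ref{lem:criterion}(c).
\end{proof}

\subsection{Compact Sets}

We now turn to compact sets of arbitrary dimension.

\begin{defin}(Resistance Simplex)
A \emph{resistance simplex} is the closed convex hull of a nonempty set
$X\subseteq\cH$ such that every nonempty finite subset of $X$ is the vertex set
of a non-obtuse simplex.
\end{defin}

By a theorem of Fiedler (see \cite{fiedler,devriendt}), a finite set $Y$ is the
vertex set of a non-obtuse simplex exactly when $\|x-x'\|^2$ is the effective
resistance between $x$ and $x'$ in some connected weighted graph on $Y$. So the
definition says that $\|x-x'\|^2$ is a \emph{resistance metric} on $X$ in the
sense of Kigami~\cite[Section~2.3]{kigami}. Every resistance metric arises in
this way, since a metric space embeds isometrically in a Hilbert space whenever
its finite subsets do. If $X$ is compact, so is its closed convex hull.

\begin{example}
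Let $X\subseteq L^2[0,1]$ consist of the indicator functions of the intervals
$[s,1]$. The squared distances are $|s-s'|$, as for resistors in series. The
resistance simplex is the set of nondecreasing functions from $[0,1]$ to $[0,1]$.
Other compact examples come from the path metric of a compact real tree and from
the resistance metric of the Sierpi\'nski gasket.
\end{example}

To classify compact additive sets, we show that their finite-dimensional faces
have a dense union. In the next three lemmas, $S$ is an additive set and the
origin is an extreme point of $S$. We order $\cH$ by the tangent cone
\[K=\overline{\bigcup_{\lambda>0}\lambda S}.\]
This cone is additive by Lemma~\ref{lem:closure}, and
Observation~\ref{obs:angle} gives
\begin{equation}\label{eq:acute}
\ip k{k'}\ge0\quad\text{for all }k,k'\in K.
\end{equation}

When $K-K=\cH$, part (b) below follows from the theorem of Isac and
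N\'emeth~\cite{IN} that a generating cone with an order-preserving projection is
a lattice cone. Our cone need not be generating, so we give a direct proof.

\begin{lem}\label{lem:order}
The order has the following properties.
\begin{enumerate}[(a)]
\item If $0\le u\le x$ and $x\in S$, then $u\in S$.
\item If $0\le u\le k_1+\dots+k_m$ with $k_i\in K$, then $u=u_1+\dots+u_m$ with
$0\le u_i\le k_i$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $k=(1+t)y$ with $y\in S$ and $t>0$. Applied to the segment from $0$ to
$y$, Lemma~\ref{lem:criterion}(c) gives $k-P_S(k)\in tS\subseteq K$. Such points
$k$ are dense in $K$, so $\nu=u-P_S(u)\in K$. By \eqref{eq:acute},
\[0\ge\ip{\nu}{x-P_S(u)}=\ip{\nu}{x-u}+\|\nu\|^2\ge\|\nu\|^2.\]
Hence $u\in S$.

(b) By induction we may assume $m=2$. The closed convex set
$D=\{d: d\le u,\ d\le k_1\}$ contains $0$ and $u-k_2$. Let $d_1$ and $d_2$ be the
points closest to $u$ in
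\[\{d\in D: d\ge0\}\quad\text{and}\quad\{d\in D: d\ge u-k_2\},\]
respectively, and let $p=P_K(d_2-d_1)$. The vector $d_2-d_1$ is below both
$u-d_1$ and $k_1-d_1$, which lie in $K$. By Proposition~\ref{prop:cone}, $p$ is
also below both. So $d_1+p\in D$ and $d_1+p\geq d_1$. By \eqref{eq:acute},
\[\|u-d_1\|^2\ge\|u-d_1-p\|^2+\|p\|^2,\]
and the choice of $d_1$ forces $p=0$. In the same way $P_K(d_1-d_2)=0$. Thus
$d_1-d_2$ is orthogonal to $K$. It is also the difference of $u-d_2\in K$ and
$u-d_1\in K$, so $d_1=d_2$. We take $u_1=d_1$ and $u_2=u-d_1$.
\end{proof}

\begin{lem}\label{lem:interval}
Let $v$ be an extreme point of $S$. Then $I_v=\{u: 0\le u\le v\}$ is a closed
face of $S$. A point $u\in I_v$ is extreme if and only if $\ip u{v-u}=0$, and in
that case $v-u$ is also extreme.
\end{lem}
\begin{proof}
The set $I_v$ is invariant under $u\mapsto v-u$. By Lemma~\ref{lem:order}(a) and
$S\subseteq K$, we get $I_v=S\cap(v-S)$. This description treats the extreme
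points $0$ and $v$ symmetrically. Let $K'$ be the tangent cone of $S-v$ at the
origin. The same identity, applied to $S-v$ and its extreme point $-v$, gives
\begin{equation}\label{eq:other-end}
I_v=\{u: u-v\in K',\ -u\in K'\}.
\end{equation}
Suppose $\lambda x+(1-\lambda)x'\in I_v$ with $x,x'\in S$ and $0<\lambda<1$. Then
$0\le\lambda x\le v$, so $-x\in K'$ by \eqref{eq:other-end}. Also $x-v\in K'$
because $x\in S$. By \eqref{eq:other-end} again, $x\in I_v$, and likewise
$x'\in I_v$. So $I_v$ is a face.

By \eqref{eq:acute}, $\ip u{v-u}\ge0$ for all $u\in I_v$. If $u$ is extreme,
Observation~\ref{obs:angle} at $u$ gives the reverse inequality. For the
converse, the inequality $\ip u{v-u}\ge0$ says that $I_v$ lies in the ball with
diameter $[0,v]$. Points where equality holds lie on the boundary sphere, so they
are extreme in $I_v$, and hence in $S$. Finally, the condition $\ip u{v-u}=0$ is
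symmetric in $u$ and $v-u$.
\end{proof}

We call a nonzero extreme point $a$ an \emph{atom} if $I_a$ is the segment
$[0,a]$. For a finite set $A$ of atoms, let $\cone(A)$ be the set of its
nonnegative combinations, and let
\[S_A=S\cap\cone(A).\]

\begin{lem}\label{lem:dense}
Each $S_A$ is a closed face of $S$. If $S$ is compact, the union of the sets
$S_A$ is dense in $S$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:order}(b), every element of $K$ below an element of $\cone(A)$
lies in $\cone(A)$. Since $S\subseteq K$, it follows that $S_A$ is a face.

Let $S$ be compact. The union of the sets $S_A$ is convex, so by the
Krein--Milman theorem it suffices to approximate an extreme point $v$. Fix
$\delta>0$. Choose a finite-dimensional subspace $V$ such that every point of $S$
is within $\delta$ of $V$, and choose $\epsilon>0$ with
$\epsilon^2\dim V\le\delta^2$. Call a nonzero extreme point \emph{admissible} if
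it is an atom or has norm at most $\epsilon$.

Every nonzero extreme point $r$ lies above an admissible one. Indeed, if $r$ is
not an atom, the compact convex set $I_r$ has an extreme point $u\notin\{0,r\}$.
By Lemma~\ref{lem:interval}, $u$ and $r-u$ are orthogonal extreme points of $S$,
so one of them has squared norm at most $\|r\|^2/2$. Repeating this leads to an
admissible point.

We now decompose $v$. Let $r_0=v$. While $r_{k-1}\ne0$, choose an admissible
$u_k\le r_{k-1}$ whose norm is at least half the supremum over all such choices,
and let $r_k=r_{k-1}-u_k$. By Lemma~\ref{lem:interval}, $r_k$ is extreme and
orthogonal to $u_k$. For $j>k$ we have $0\le u_j\le r_k$, so
\[0\le\ip{u_k}{u_j}\le\ip{u_k}{r_k}=0.\]
Thus the $u_k$ are mutually orthogonal, and $\sum_k\|u_k\|^2\le\|v\|^2$.

If the process does not stop, $r_k$ converges to a point $r$ with
$0\le r\le r_k$ for all $k$. The identity $\ip{r_k}{v-r_k}=0$ passes to the
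limit, so $r$ is extreme. An admissible $u\le r$ would satisfy
$\|u\|\le2\|u_k\|\to0$, which is impossible. So $r=0$. Whether or not the process
stops, we obtain $v=\sum_ku_k$.

Every finite subsum lies in $I_v\subseteq S$. Hence every finite signed sum
$\sum\pm u_k$ is within $2\delta$ of $V$. Averaging the squared distance over all
signs gives $\sum_k\|P_{V^\perp}u_k\|^2\le4\delta^2$. Bessel's inequality,
applied to an orthonormal basis of $V$, gives
$\sum_k\|P_Vu_k\|^2/\|u_k\|^2\le\dim V$. Therefore
\[\sum_{u_k\text{ not an atom}}\|u_k\|^2\le4\delta^2+\epsilon^2\dim V
\le5\delta^2.\]
So $v$ is within $3\delta$ of a finite subsum consisting of atoms, and this
subsum lies in some $S_A$.
\end{proof}

\begin{thm}\label{thm:compact}
A nonempty compact convex set $S\subseteq\cH$ is additive if and only if it is a
translate of an orthogonal sum of at most countably many resistance simplices.
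\end{thm}
\begin{proof}
A resistance simplex is the closure of a directed union of non-obtuse simplices.
So the condition is sufficient by Lemma~\ref{lem:closure}.

Let $S$ be compact and additive, and translate an extreme point to the origin.
For a finite set $A$ of atoms, the face $S_A$ is additive and has finite
dimension. By Proposition~\ref{prop:finite}, it is an orthogonal sum of
non-obtuse simplices, each of which we may take to have the origin as a vertex.
The other vertices of these simplices are the neighbors of the origin in $S_A$.
These neighbors are exactly the elements of $A$, because $S_A$ generates
$\cone(A)$, and each atom is an extreme point of $S$ that spans an extreme ray of
$K$.

The simplices therefore partition $A$. Two atoms $a,b\in A$ lie in the same part
if and only if $a+b\notin S_A$, that is, if and only if $a+b\notin S$. This
condition does not depend on $A$. It follows that $a+b\notin S$ is an equivalence
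relation on the set of all atoms. Let $X_j$ be its classes. They are mutually
orthogonal, and there are at most countably many because $S$ is separable.

Every nonempty finite subset of $X_j\cup\{0\}$ is the vertex set of a face of a
non-obtuse simplex. Such a face is non-obtuse by Lemma~\ref{lem:closure} and
Proposition~\ref{prop:finite}. So the closed convex hull $R_j$ of $X_j\cup\{0\}$
is a resistance simplex. Each $S_A$ is the sum over $j$ of the convex hulls of
$(A\cap X_j)\cup\{0\}$. Hence the union of the sets $S_A$ is a dense subset of
the orthogonal sum of the $R_j$. By Lemma~\ref{lem:dense} it is also dense in
$S$, so the two sets are equal.
\end{proof}

\begin{rem}
Compactness cannot be replaced by boundedness in Lemma~\ref{lem:dense}. The set
of functions in $L^2[0,1]$ with values in $[0,1]$ is additive, since projection
onto it acts pointwise, but it has no one-dimensional faces.
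\end{rem}

\section{The Limit of Projected Gradient Ascent}
\label{sec:limit}

In this section $S$ is a polytope in $\rr^n$. Every run of PGA with
$\sum_k\eta_k=\infty$ converges to a point of $\cM(c)$ \cite[Theorem~3.7]{FL}. We
ask when this point is the one selected by a single projection with
$\eta\to\infty$.

\begin{defin}(Unbiased Polytope)
We say $S$ is \emph{unbiased from} $x_0\in\rr^n$ if, for every $c$ and all step
sizes with $\sum_k\eta_k=\infty$, the run of PGA that starts at $x_0$ converges
to $P_{\cM(c)}(x_0)$.
\end{defin}

\begin{defin}(Inscribed Zonotope)
A \emph{zonotope} is a translate of a finite sum of segments $\sum_i[-z_i,z_i]$.
It is \emph{inscribed} if its vertices lie on a sphere.
\end{defin}

Examples of inscribed zonotopes include rectangular boxes and the standard
permutahedron, which is the convex hull of the permutations of $(1,\dots,n)$.
More generally, one can let the $z_i$ run over the roots of a finite reflection
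group. See \cite{MS} for further examples.

We take the $z_i$ to be nonzero and pairwise nonparallel. The faces of
$S=\sum_i[-z_i,z_i]$ are
\begin{equation}\label{eq:faces}
\cM(c)=\sum_{\ip c{z_i}\ne0}\mathrm{sign}\ip c{z_i}\,z_i
+\sum_{\ip c{z_i}=0}[-z_i,z_i].
\end{equation}

We say that a point $x$ \emph{lies over} a face $F$ if $P_{\aff F}(x)$ is in the
relative interior of $F$. This is an open condition on $x$, and it implies
$P_F(x)=P_{\aff F}(x)$.

\subsection{Arbitrary Starting Points}

We first restate the problem in terms of projections alone. The link between (b)
and (c) below is similar to Yu's criterion for decomposing a proximal
map~\cite{yu}.

\begin{lem}\label{lem:tower}
The following are equivalent.
\begin{enumerate}[(a)]
\item $S$ is unbiased from every point of $\rr^n$.
\item $P_F(P_S(u))=P_F(u)$ for every face $F$ and every $u\in\rr^n$.
\item $N_S(y)\subseteq N_F(P_F(y))$ for every face $F$ and every $y\in S$.
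\end{enumerate}
\end{lem}
\begin{proof}
Let $F=\cM(c)$. Since $c\perp\lin F$, we have $P_F(u+\eta c)=P_F(u)$ for all $u$
and $\eta$.

Assume (a), and run PGA with unit steps from $x_0=u-c$. Then $x_1=P_S(u)$. The
runs from $x_0$ and $x_1$ have the same limit, which gives (b). If (b) holds,
then $P_F(x_k)$ is constant along any run. The limit lies in $F$, so it equals
$P_F(x_0)$. This gives (a).

The points that project to $y\in S$ are the points $y+d$ with $d\in N_S(y)$. So
(b) says that $P_F(y+\lambda d)=P_F(y)$ for all $y\in S$, $d\in N_S(y)$ and
$\lambda>0$. This is (c) by Observation~\ref{obs:normal}.
\end{proof}

The next lemma recognizes inscribed zonotopes from their two-dimensional faces.
The second half of its proof is a version of the local characterization in
\cite[Theorem~4.13]{MS}.

\begin{lem}\label{lem:rectangles}
Suppose that any two edges $E,E'$ of a two-dimensional face of $S$ are parallel
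whenever some point of $E'$ lies over $E$. Then $S$ is an inscribed zonotope.
\end{lem}
\begin{proof}
Let $E$ be an edge of a two-dimensional face $G$. A ray that enters $G$
perpendicularly at a relative interior point of $E$ leaves $G$ at a point over
$E$. So it leaves through an edge $E'\ne E$ parallel to $E$. There is only one
such edge, so the projection of $E$ onto $\aff E'$ is contained in $E'$.
Exchanging the roles of $E$ and $E'$, we see that they are opposite sides of a
rectangle. In particular, the edges of $G$ come in parallel pairs of equal
length, and $G$ is centrally symmetric.

A polytope whose two-dimensional faces are all centrally symmetric is a zonotope
\cite[Theorem~3.3]{bolker}. After a translation, $S=\sum_i[-z_i,z_i]$. Fix $i$
and let $\pi$ be the projection onto $z_i^\perp$. By \eqref{eq:faces}, the
preimage in $S$ of a face of $\pi(S)$ is a face of one more dimension. The
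vertices of $\pi(S)$ thus correspond to the edges of $S$ parallel to $z_i$, and
adjacent vertices correspond to opposite edges of a two-dimensional face.

Such opposite edges form a rectangle, and the graph of $\pi(S)$ is connected. So
$\ip m{z_i}$ has the same value for the midpoints $m$ of all edges parallel to
$z_i$. Since $S=-S$, this value is zero. The endpoints $m\pm z_i$ of each edge
therefore have equal norms. Since the graph of $S$ is connected, all vertices
have the same norm.
\end{proof}

For the converse direction we need one inequality.

\begin{lem}\label{lem:component}
Let $S$ be an inscribed zonotope, $G$ a face, $y\in S$ and $d\in N_S(y)$. Let
$d_1$ be the projection of $d$ onto $\lin G$. Then
\[\ip{d_1}{y-g}\ge0\quad\text{for all }g\in G.\]
\end{lem}
\begin{proof}
We may assume $S=\sum_i[-z_i,z_i]$. The center of the circumscribed sphere within
$\aff S$ is unique, so by symmetry it is the origin. By \eqref{eq:faces}, each
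face $F$ is symmetric about a point $m_F$. Its vertices come in pairs $m_F\pm w$
of equal norm, so $m_F\perp\lin F$.

Let $d_2=d-d_1$ and $F=\cM(d_2)$. Every $z_i\in\lin G$ is orthogonal to $d_2$. By
\eqref{eq:faces},
\[G-m_G\subseteq F-m_F.\]
In particular $\lin G\subseteq\lin F$, so $d_1$ is orthogonal to both $m_G$ and
$m_F$. For $g\in G$, let $g'=g-m_G+m_F\in F$. Since $y\in\cM(d)$ and
$g'\in\cM(d_2)$,
\[\ip{d_1}{y-g}=\ip{d_1}{y-g'}=\ip d{y-g'}+\ip{d_2}{g'-y}\ge0.\qedhere\]
\end{proof}

\begin{thm}\label{thm:zonotope}
A polytope $S\subseteq\rr^n$ is unbiased from every point of $\rr^n$ if and only
if it is an inscribed zonotope.
\end{thm}
\begin{proof}
Suppose $S$ is unbiased from every point. Let $E,E'$ be edges of a
two-dimensional face $G$, and let $y\in E'$ lie over $E$. Choose $d$ with
$\cM(d)=E'$. By Lemma~\ref{lem:tower}(c), $d\in N_E(P_E(y))=(\lin E)^\perp$. So
$\ip d\cdot$ is constant on $E$ and on $E'$, but not on $G$. Hence the edges are
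parallel, and Lemma~\ref{lem:rectangles} applies.

Now let $S$ be an inscribed zonotope. We verify Lemma~\ref{lem:tower}(b). Fix a
face $F$ and a point $u$. Let $y=P_S(u)$, $d=u-y\in N_S(y)$ and
\[p(t)=P_F(y+td).\]
For $t>0$, let $G$ be the face of $F$ that contains $p(t)$ in its relative
interior, and let $d_1$ be the projection of $d$ onto $\lin G$. The vector
$y+td-p(t)$ is orthogonal to $\lin G$. By Lemma~\ref{lem:component},
\[0=\ip{d_1}{y-p(t)}+t\|d_1\|^2\ge t\|d_1\|^2.\]
So $d\perp\lin G$ and $p(t)=P_{\aff G}(y)$. There are finitely many faces, so the
continuous curve $p$ takes finitely many values on $[0,\infty)$. It is therefore
constant, and $P_F(u)=p(1)=p(0)=P_F(P_S(u))$.
\end{proof}

\subsection{Feasible Starting Points}

If we only allow $x_0\in S$, additive polytopes are unbiased too. We show that,
in dimension at least three and away from right angles, there are no further
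examples. We may assume $S$ has dimension $n$, since the component of $c$
orthogonal to $\lin S$ has no effect on PGA.

The main constraint comes from a short step that slides along a facet.

\begin{lem}\label{lem:slide}
Suppose $S$ is unbiased from every point of $S$. Let $A,B$ be facets whose outer
unit normals satisfy $\ip ab>0$, and let $F$ be a face of $A$. If some point of
$B$ lies over $F$, then $b\perp\lin F$.
\end{lem}
\begin{proof}
Choose $x_0$ in the relative interior of $B$ that lies over $F$. Let
$c=a+\epsilon c'$, where $\cM(c')=F$ and $\epsilon>0$ is small. Then $\cM(c)=F$
and $\ip cb>0$. For small $\eta>0$,
\[x_1=P_S(x_0+\eta c)=x_0+\eta\big(c-\ip cb\,b\big),\]
and $x_1$ also lies over $F$. The runs from $x_0$ and $x_1$ with constant step
size $\eta$ have the same limit, so $P_{\aff F}(x_0)=P_{\aff F}(x_1)$. Thus
$x_1-x_0\perp\lin F$. Since $c\perp\lin F$, we get $b\perp\lin F$.
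\end{proof}

\begin{thm}\label{thm:feasible}
Let $S$ be a polytope of dimension $n\ge3$ with no right dihedral angle. Then $S$
is unbiased from every point of $S$ if and only if it is a simplex with acute
dihedral angles or an inscribed zonotope.
\end{thm}
\begin{proof}
The condition is sufficient by Lemma~\ref{lem:closure} and
Theorem~\ref{thm:zonotope}. Suppose $S$ is unbiased from every point of $S$. If
it has no obtuse dihedral angle, it is a translate of an orthogonal sum of
simplices by Proposition~\ref{prop:finite}. Two summands of positive dimension
would create a right dihedral angle, so $S$ is an acute simplex. Assume from now
on that some dihedral angle is obtuse.

We first show that all of them are. Let $F$ be a face of codimension three and
$o$ a point in its relative interior. Near $o$, the polytope coincides with
$o+\lin F+C$, where $C$ is a pointed three-dimensional cone in $(\lin F)^\perp$.
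The extreme rays of $C$ correspond to the ridges through $F$ and have the same
dihedral angles. Let $e_0,e_1,e_2$ be unit vectors on three consecutive extreme
rays. They form a basis of $(\lin F)^\perp$. Let $A$ and $B$ be the facets of $S$
that correspond to the pairs $e_0,e_1$ and $e_1,e_2$, with outer unit normals $a$
and $b$. Suppose the angle at $e_1$ is obtuse, so that $\ip ab>0$.

If $\ip{e_0}{e_i}>0$ for some $i\in\{1,2\}$, then for small $\epsilon>0$ the
point $o+\epsilon e_i\in B$ lies over the ridge that corresponds to $e_0$.
Lemma~\ref{lem:slide} gives $b\perp e_0$. This is impossible because $b$ is
orthogonal to $e_1$, $e_2$ and $\lin F$. The same argument applies with $e_0$ and
$e_2$ exchanged, so the three vectors have pairwise nonpositive inner products.
The projections of $e_0$ and $e_1$ onto $e_2^\perp$ then have inner product
\[\ip{e_0}{e_1}-\ip{e_0}{e_2}\ip{e_1}{e_2}\le0.\]
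They are nonzero and lie in the projection of $C$, which is a planar wedge whose
angle is the dihedral angle at $e_2$. So this angle is not acute, and by
hypothesis it is obtuse.

Going around $C$, we see that if one ridge through $F$ has an obtuse angle, then
all of them do. Any two ridges are joined by a chain of ridges in which
consecutive members share a face of codimension three. Indeed, this holds within
each facet, and any two facets are joined by a chain of adjacent facets.
Therefore all dihedral angles are obtuse.

We now verify the hypothesis of Lemma~\ref{lem:rectangles}. Let $E,E'$ be edges
of a two-dimensional face $G$, with some point of $E'$ lying over $E$. The facets
that contain $E'$ correspond to the vertices of a face of the dual polytope, so
they form a connected graph under adjacency. Some of them contain $G$, since
$n\ge3$. Some do not, since their intersection is $E'$. Hence there are adjacent
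facets $A,B$ with $G\subseteq A$ and $B\cap G=E'$. Their dihedral angle is
obtuse, so Lemma~\ref{lem:slide} shows that the normal $b$ of $B$ is orthogonal
to $\lin E$. Now $\ip b\cdot$ is constant on $E$ and on $E'$, but not on $G$. So
the edges are parallel, and $S$ is an inscribed zonotope.
\end{proof}

\begin{rem}
Both hypotheses are needed. Every polygon is unbiased from its own points. To see
this, we may assume $E=\cM(c)$ is an edge. Let $x\in S$, $y=P_S(x+\eta c)$ and
$d=x+\eta c-y$. Since $\ip d{x-y}\le0$, we have $\ip dc\ge0$. So
$d=d_1+\lambda c$ with $d_1\in\lin E$ and $\lambda\ge0$. For all $g\in E$,
\[\ip{d_1}{y-g}\ge\lambda\ip c{g-y}\ge0.\]
Thus either $d_1=0$, or $P_E(y)$ is the endpoint of $E$ in the direction $d_1$.
In both cases $P_E(y)=P_E(y+d)=P_E(x)$, as required.

The property also passes to orthogonal sums. This gives further examples with
right dihedral angles, such as a right prism over any polygon. We do not classify
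the examples with right dihedral angles.
\end{rem}

\subsection{Conditional Gradient and Tie-Breaking}
\label{sec:CG}

For a differentiable convex objective $f$, letting each step size go to infinity
leads to the iteration
\begin{equation}\label{eq:CG}
x_{k+1}=P_{\cM(g_k)}(x_k),
\end{equation}
with $g_k=\nabla f(x_k)$ \cite[Section~3.3]{FL}. This is the conditional gradient
method with unit steps, where ties in the linear subproblem are broken by
distance to the current iterate.

Another way to break ties is to use the earlier gradients. A \emph{lexicographic
maximizer} of $(g_k,\dots,g_0)$ is a point that maximizes $\ip{g_k}\cdot$ over
$S$, maximizes $\ip{g_{k-1}}\cdot$ among such points, and so on. It can be found
by linear optimization alone. Theorem~\ref{thm:zonotope} tells us when the two
rules are compatible.

\begin{cor}
A polytope $S$ is an inscribed zonotope if and only if, for every $x_0\in S$ and
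every sequence of vectors $\{g_k\}$, each iterate $x_{k+1}$ in \eqref{eq:CG} is a
lexicographic maximizer of $(g_k,\dots,g_0)$.
\end{cor}
\begin{proof}
Let $S$ be an inscribed zonotope. We use induction on $k$, the case $k=0$ being
clear. For small $\epsilon>0$, the vector
\[d=g_{k-1}+\epsilon g_{k-2}+\dots+\epsilon^{k-1}g_0\]
orders the vertices of $S$ in the same way as the lexicographic order given by
$(g_{k-1},\dots,g_0)$. By induction, $d\in N_S(x_k)$. By
Lemma~\ref{lem:tower}(c), $x_{k+1}$ maximizes $\ip d\cdot$ over $\cM(g_k)$, which
is the claim.

Conversely, let $F=\cM(c)$, $y\in S$ and $d\in N_S(y)$. Take $x_0=y$, $g_0=d$ and
$g_1=c$. Then $x_1=y$, and $x_2=P_F(y)$ maximizes $\ip d\cdot$ over $F$. This is
Lemma~\ref{lem:tower}(c), so Theorem~\ref{thm:zonotope} applies.
\end{proof}

On the standard permutahedron, for example, a step of \eqref{eq:CG} from a vertex
is a stable sort of the current ranking by the entries of $g_k$.

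\end{document}
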